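\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\NS}{\mathsf{NS}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\zo}{\{0,1\}}

\title{Low-Influence Functions Are Nearly Self-Bounding:\\ Tight Inverse Theorems for Influence and Noise Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-bounding functions have low total influence, and functions of low total influence have low noise sensitivity. We prove that both implications can be reversed, up to a small $\ell_1$ error and with optimal parameters, on every finite product probability space.

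First, every non-negative function of total influence $I$ is $\eps$-close to a function $g$ whose sensitivity at \emph{every} point $x$ is at most $(5I/\eps)\,g(x)$. Second, every Boolean function with noise sensitivity $\eps\sqrt\delta$ at noise rate $\delta$ is $O(\eps)$-close to a Boolean function of total influence at most $1.01\,\eps/\sqrt\delta$. The junta theorems of Friedgut and Bourgain give only exponential bounds for these two problems. Our proofs use an analogue of Pl\"unnecke's inequality for edge boundaries and a nonlinear Poincar\'e inequality, and do not use hypercontractivity.

As a consequence, total influence at most $I$ can be distinguished from being $\eps$-far from total influence $1.01I$ with $O(I/\eps^2)$ non-adaptive queries, in any dimension. We also show that every Boolean function of total influence $I$ on the hypercube is $\eps$-close to one that a $p$-random restriction makes constant with probability $1-O(pI)$, for all $p\le\eps/I$.
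\end{abstract}

\section{Introduction}

We compare three ways in which a function of many independent variables can be insensitive to its input. The strongest is a pointwise condition. A function $f\ge0$ on $\zo^n$ is \emph{$a$-self-bounding} if at each point $x$ the decreases caused by flipping single coordinates add up to at most $a f(x)$. This notion comes from the study of concentration of measure \cite{BLM}, and it covers non-negative submodular functions, XOS functions and DNF formulas of bounded width. A weaker condition is small \emph{total influence}, which bounds the effect of single coordinates only on average over $x$. The weakest is small \emph{noise sensitivity}, which concerns the effect of resampling a random $\delta$-fraction of the coordinates at once.

Feldman, Kothari and Vondr\'ak \cite{FKV} obtain nearly tight bounds for approximating and learning self-bounding functions from the chain
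\[
\text{self-bounding}\ \Longrightarrow\ \text{low total influence}\ \Longrightarrow\ \text{low noise sensitivity}.
\]
They point out that their approximation results hold for the larger class of all low-influence functions. We ask how much larger each class in the chain really is when a small $\ell_1$ error is allowed.

The classical answers pass through juntas. By Friedgut's theorem \cite{Fri}, a Boolean function of total influence $I$ is $\eps$-close to a function of $2^{O(I/\eps)}$ variables. By Bourgain's theorem \cite{Bou}, in the sharp form of \cite{KKO}, a Boolean function with noise sensitivity $\eps\sqrt\delta$ is $O(\eps)$-close to a function of $2^{O(1/\delta)}/\eps^{O(1)}$ variables. A function of $k$ variables has sensitivity at most $k$ everywhere, so these theorems give converses with an exponential loss. Exponentially many variables are necessary in general, so this route cannot avoid the loss. We show that the loss comes only from the use of juntas.

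\subsection{Our results}

Let $(\Omega,\mu)$ be a finite product probability space with $n$ factors. Write $x^{(i)}$ for $x$ with its $i$-th coordinate resampled, and $\E'$ for the expectation over the resampling. The sensitivity of $f$ at $x$ and its total influence are
\[
s(f,x)=\sum_{i=1}^n\E'|f(x)-f(x^{(i)})|,\qquad \Inf(f)=\E[s(f,x)].
\]
The noise sensitivity is $\NS_\delta(f)=\E|f(x)-f(y)|$, where $y$ is obtained by resampling each coordinate of $x$ independently with probability $\delta$. We call $g\ge 0$ \emph{strongly $a$-self-bounding} if $s(g,x)\le a\,g(x)$ for every $x$. This condition controls increases as well as decreases. The chain above corresponds to the inequalities $\Inf(g)\le a\|g\|_1$ and $\NS_\delta(f)\le\delta\,\Inf(f)$. All constants in this paper are absolute.

\paragraph{Structural results:}
Our first theorem reverses the first implication.

\begin{theorem}\label{th:one}
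For every $f:\Omega\to[0,\infty)$ and $a>0$ there is a strongly $a$-self-bounding function $g$ with $g\le\max f$ and
\[
\|f-g\|_1\le 5\,\Inf(f)/a .
\]
\end{theorem}

Suppose that $f$ is Boolean and has total influence $I$. Markov's inequality says that $s(f,x)\le I/\eps$ outside a set of measure $\eps$. Theorem~\ref{th:one} says that after changing $f$ by $\eps$ in $\ell_1$, the bound $5I/\eps$ holds with no exceptional set. This is a dimension-free, discrete counterpart of the Lusin-type approximation of Sobolev functions by Lipschitz functions.

Our second theorem reverses the second implication.

\begin{theorem}\label{th:two}
Let $f:\Omega\to\R$, $\delta\in(0,1/2]$ and $\eta\in(0,1]$. There is a function $h:\Omega\to[\min f,\max f]$, which is Boolean if $f$ is Boolean, such that
\[
\Inf(h)\le(1+\eta)\,\frac{\NS_\delta(f)}{\delta}
\qquad\text{and}\qquad
\|f-h\|_1\le \frac{C}{\eta^{3}}\cdot\frac{\NS_\delta(f)}{\sqrt\delta}.
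\]
\end{theorem}

The majority function has noise sensitivity of order $\sqrt\delta$. So whenever $f$ is substantially more stable than majority, the bound $\NS_\delta\le\delta\,\Inf$, applied to a nearby function, accounts for that stability almost exactly. Applying the two theorems in turn gives the following.

\begin{corollary}
If $f\ge0$, $\delta\le 1/2$ and $\NS_\delta(f)\le\eps\sqrt\delta$, then $f$ is within $\ell_1$ distance $O(\eps)$ of a strongly $\delta^{-1/2}$-self-bounding function.
\end{corollary}

Theorem~\ref{th:two} also yields the noise-sensitivity form of Bourgain's theorem with junta size $2^{O(1/\sqrt\delta)}$, which is optimal (Cor.~\ref{cor:junta}). Under Bourgain's original hypothesis, that the Fourier weight above degree $k$ is at most $k^{-1/2-c}$ for a fixed $c>0$, it yields a nearby function of total influence $O(k)$ (Cor.~\ref{cor:tail}).

The proof of Theorem~\ref{th:one} starts by deleting a small part of $f^{-1}(1)$. What remains satisfies an averaged form of self-boundedness, which controls the boundary of every union of its translates. We can therefore enlarge it by a random process whose growth is bounded by Gr\"onwall's inequality. The probability of being covered by this process has small increases at every point, and an obstacle problem then takes care of the decreases.

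To prove Theorem~\ref{th:two}, we run the same construction on the graph whose edges are steps of noise. A maximum principle shows that the gradient of a smoothed version of the result splits into a part that is bounded in $\ell_1$ and a part that is small in $\ell_2$. A nonlinear Poincar\'e inequality turns this splitting of the gradient into a splitting of the function.

The enlargement process also shows that, up to approximation, low influence implies collapse under random restrictions.

\begin{theorem}\label{th:restr}
Let $f:\zo^n\to\zo$ have $\Inf(f)\le I$ under the uniform distribution, where $I\ge1$, and let $\eps\in(0,1/2]$. There is a Boolean $h$ with $\Pr[f\ne h]\le\eps$ and the following property for every $p\le\eps/I$. If each variable is independently left free with probability $p$, and is otherwise fixed uniformly at random, then $h$ becomes constant with probability at least $1-7pI$.
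\end{theorem}

\paragraph{Algorithmic applications:}
Estimating the total influence of a general Boolean function takes $\Omega(n/\Inf(f))$ queries \cite{RRSW}. Theorem~\ref{th:two} shows that the corresponding testing problem has no dependence on $n$.

\begin{theorem}\label{th:test}
Let $I\ge1$ and $\eps,\eta\in(0,1)$. There is a non-adaptive algorithm that makes $O(I/(\eps^2\eta^8))$ queries to $f:\Omega\to[0,1]$ and, with probability at least $2/3$,
\begin{itemize}
\item accepts if $\Inf(f)\le I$;
\item rejects if $\|f-h\|_1>\eps$ for every $h:\Omega\to[0,1]$ with $\Inf(h)\le(1+\eta)I$.
\end{itemize}
If $f$ is Boolean, the second condition need only hold for Boolean $h$.
\end{theorem}

For Boolean functions on the uniform hypercube the factor $1+\eta$ can be removed once $I$ is at least of order $\log(1/\eps)$ (Cor.~\ref{cor:exact}).

\paragraph{Lower bounds:}
In Section~\ref{sec:lower} we show that the error $\Inf(f)/a$ in Theorem~\ref{th:one} and the error $\NS_\delta(f)/\sqrt\delta$ in Theorem~\ref{th:two} are optimal up to constant factors. We also explain why the function in Theorem~\ref{th:one} has to be real-valued.

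\subsection{Related work}

Feldman and Vondr\'ak \cite{FV} extend Friedgut's theorem to real-valued functions. On general product spaces junta theorems fail, and Hatami \cite{Hat} proves approximation by pseudo-juntas with parameter $\exp(O(\lceil I\rceil^3/\eps^3))$. Liu and Meng \cite{LM} recently proved Friedgut's conjecture that monotone functions of bounded influence on the biased cube are close to DNF formulas of bounded width. Filmus and Minzer \cite{FM} prove analogues of Bourgain's tail theorem on the biased cube. These results describe the approximating function combinatorially. Ours describe it analytically, and in return the parameters are linear. We know of no earlier subexponential bound in the setting of Theorem~\ref{th:one} or Theorem~\ref{th:two}.

The closest relative of Theorems~\ref{th:two} and \ref{th:test} is the work on testing surface area by Kothari, Nayyeri, O'Donnell and Wu \cite{KNOW} and by Neeman \cite{Nee}. They show that a noise-stable set in Euclidean or Gaussian space is close to a set of small surface area, by smoothing it with the heat semigroup and rounding at a random threshold. We borrow the rounding step and the form of the test. Smoothing alone does not suffice for total influence, which is an $\ell_1$ norm of the gradient: smoothed majority still has total influence of order $\sqrt n$. For the Euclidean norm of the gradient, dimension-free Lusin-type theorems are proved in \cite{ABT}.

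Restriction theorems with exponential tail bounds are known for DNF formulas \cite{Has} and for functions of small worst-case sensitivity \cite{GSTW}. Theorem~\ref{th:restr} bounds only the probability of being non-constant, but it assumes only small average sensitivity.

The use of an extremal subset to control all unions of its translates is adapted from Petridis's proof of Pl\"unnecke's inequality \cite{Pet}. The functional in Lemma~\ref{lem:poincare} is that of Rudin, Osher and Fatemi \cite{ROF}, and the symmetrization in its proof is a discrete Bochner argument in the spirit of \cite{BCDP}.

\section{Preliminaries}

\subsection{Sensitivity and self-bounding functions}

Throughout, $(\Omega,\mu)=\prod_{i=1}^n(\Omega_i,\mu_i)$ is finite and $\mu$ has full support. Norms and inner products are taken with respect to $\mu$. Boolean means $\zo$-valued. For $S\subseteq[n]$, the point $x^{(S)}$ is obtained from $x$ by resampling the coordinates in $S$. Resampling them one at a time shows that $\NS_\delta(f)\le\delta\,\Inf(f)$.

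\begin{definition}
A function $g:\zo^n\to[0,1]$ is $a$-self-bounding if $\sum_i(g(x)-g(x\oplus e_i))_+\le a\,g(x)$ for all $x$.
\end{definition}

On the uniform hypercube $s(g,x)=\frac12\sum_i|g(x)-g(x\oplus e_i)|$. Hence a strongly $a$-self-bounding function with range $[0,1]$ is $2a$-self-bounding, and an $a$-self-bounding function has $\Inf(g)\le a$. Our $\Inf$ is the total $\ell_1$ influence of \cite{FKV}. That paper measures noise sensitivity by the distance between $f$ and its smoothed version. For Boolean functions this agrees with our definition up to normalization, while for real-valued functions it can be smaller.

Since $|u-v|=\int|\one[u>\theta]-\one[v>\theta]|\,d\theta$, we have the co-area formulas
\begin{equation}\label{eq:coarea}
\Inf(f)=\int_\R\Inf(\one[f>\theta])\,d\theta,\qquad \NS_\delta(f)=\int_\R\NS_\delta(\one[f>\theta])\,d\theta .
\end{equation}

\subsection{Resampling kernels}

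\begin{definition}
A \emph{resampling kernel} is a function $q(x,y)=\sum_{S\subseteq[n]}c_S\Pr[x^{(S)}=y]$ with all $c_S\ge0$. We put
\[
s^\pm_q(g,x)=\sum_yq(x,y)\,(g(y)-g(x))_\pm,\qquad s_q=s_q^++s_q^-,\qquad V_q(g)=\E[s_q(g,x)],
\]
and $L_qg(x)=\sum_yq(x,y)(g(y)-g(x))$.
\end{definition}

Such a kernel is reversible with respect to $\mu$, so $s_q^+$ and $s_q^-$ both have mean $V_q/2$. All of $s_q^\pm$, $s_q$ and $V_q$ are convex in $g$, and
\begin{equation}\label{eq:split}
s_q(g,x)=2s_q^+(g,x)-L_qg(x).
\end{equation}

We use two kernels. The first has $c_S=1$ on singletons and $c_S=0$ otherwise. For this kernel $s_q=s$ and $V_q=\Inf$, and we write $L$ for $L_q$. The operator $P_t=e^{tL}$ resamples each coordinate with probability $1-e^{-t}$. In the Efron--Stein decomposition $f=\sum_Sf_S$ (see \cite[Ch.~8]{OD}) it multiplies $f_S$ by $e^{-t|S|}$.

The second is the kernel of the Markov operator
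\[
R_t=(\Id-tL)^{-1}=\int_0^\infty t^{-1}e^{-r/t}P_r\,dr .
\]
For Boolean $f$, the quantity $\NS_{1-e^{-r}}(f)=2\sum_S(1-e^{-r|S|})\|f_S\|_2^2$ is concave in $r$. Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
V_{R_t}(f)\le\NS_{1-e^{-t}}(f)\qquad\text{for Boolean }f .
\end{equation}

\section{Structural results}

\subsection{From average sensitivity to pointwise sensitivity}

In this section we prove the following statement for all resampling kernels.

\begin{theorem}\label{th:kernel}
Let $q$ be a resampling kernel and let $f$ be Boolean.
\begin{enumerate}
\item[(a)] For all $K\ge2\lambda>0$ there is $g:\Omega\to[0,1]$ with
\[
\max_x s_q(g,x)\le3K,\qquad V_q(g)\le\frac{K}{K-\lambda}V_q(f),\qquad\|f-g\|_1\le\frac{3V_q(f)}{2\lambda}.
\]
\item[(b)] For all $a>0$ there is $g:\Omega\to[0,1]$ with $s_q(g,x)\le a\,g(x)$ for all $x$ and $\|f-g\|_1\le 9V_q(f)/(2a)$.
\end{enumerate}
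\end{theorem}

Theorem~\ref{th:one} follows from part (b). Apply it to $\one[f>\theta]$ to get $g_\theta$, put $g=\int_0^{\max f}g_\theta\,d\theta$, and use \eqref{eq:coarea} and the triangle inequality.

\paragraph{Reduction to groups.}
For fixed $f$ and fixed weights $c_S$, the conclusions of Theorem~\ref{th:kernel} are closed conditions on $(\mu,g)$, and $g$ ranges over a compact set. So we may assume that all probabilities are rational. Then for some $m$ there is a coordinatewise map $\pi:\mathbb Z_m^n\to\Omega$ that carries the uniform measure to $\mu$. Use the same weights $c_S$ on $\mathbb Z_m^n$, so that $V_q(f\circ\pi)=V_q(f)$.

Suppose that $g$ satisfies the conclusion for $f\circ\pi$, and let $\bar g(x)=\E[g(y)\mid\pi(y)=x]$. Given $\pi(y)$ and $\pi(y^{(S)})$, each of $y$ and $y^{(S)}$ is uniform on its fiber. Hence $s_q(\bar g,x)\le\E[s_q(g,y)\mid\pi(y)=x]$ by Jensen's inequality. Also $\|f-\bar g\|_1\le\|f\circ\pi-g\|_1$, so $\bar g$ satisfies the conclusion for $f$.

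For the rest of this section we therefore assume that $\Omega$ is a finite abelian group, $\mu$ is uniform, and $q(x,x+z)=w(z)$ with $w(z)=w(-z)\ge0$. The perimeter of a set $B$ is
\[
\per(B)=\sum_zw(z)\,\mu\big((B+z)\setminus B\big)=\tfrac12V_q(\one_B).
\]
This is the cut function of a weighted graph, so it is submodular. It is also invariant under translation.

\begin{definition}
A set $A$ is \emph{$\lambda$-minimal} if $\per(A)-\lambda\mu(A)\le\per(B)-\lambda\mu(B)$ for all $B\subseteq A$.
\end{definition}

This is the averaged form of self-boundedness mentioned above. For example, it holds if $s_q^-(\one_A,x)\le\lambda$ for every $x\in A$.

The \emph{dilation process} $(A_t)_{t\ge0}$ is the Markov chain on subsets of $\Omega$ that starts at $A$ and, for each $z$, jumps from $B$ to $B\cup(B+z)$ at rate $w(z)$.

\begin{lemma}\label{lem:dilation}
If $A$ is $\lambda$-minimal, then for all $t\ge0$,
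\[
\E[\mu(A_t\setminus A)]\le\frac{e^{\lambda t}-1}{\lambda}\per(A)\qquad\text{and}\qquad\E[\per(A_t)]\le e^{\lambda t}\per(A).
\]
\end{lemma}

\begin{proof}
Let $\Phi=\per-\lambda\mu$, which is submodular. Every translate $A'$ of $A$ is $\lambda$-minimal. So for every set $B$,
\[
\Phi(B\cup A')\le\Phi(B)+\Phi(A')-\Phi(B\cap A')\le\Phi(B).
\]
The set $A_t$ is the union of $A$ and some of its translates. Adding them one at a time gives $\Phi(A_t)\le\Phi(A)$, that is, $\per(A_t)\le\per(A)+\lambda\mu(A_t\setminus A)$.

Let $y(t)=\E[\mu(A_t\setminus A)]$. By the definition of the process,
\[
y'(t)=\E[\per(A_t)]\le\per(A)+\lambda y(t),\qquad y(0)=0.
\]
Gr\"onwall's inequality gives both claims.
\end{proof}

\begin{lemma}\label{lem:up}
Let $A$ be $\lambda$-minimal and let $K>\lambda$. There is a function $u$ with $\one_A\le u\le1$ such that $s_q^+(u,x)\le Ku(x)$ for all $x$, and
\[
\E[u-\one_A]\le\frac{\per(A)}{K-\lambda},\qquad V_q(u)\le\frac{2K\per(A)}{K-\lambda}.
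\]
\end{lemma}

\begin{proof}
Let $u_t(x)=\Pr[x\in A_t]$ and $u=\int_0^\infty Ke^{-Kt}u_t\,dt$. The two displayed bounds follow from Lemma~\ref{lem:dilation} and the convexity of $V_q$. For each fixed $x$,
\[
\frac{d}{dt}u_t(x)=\sum_zw(z)\Pr[x\notin A_t,\ x-z\in A_t]\ge\sum_zw(z)\big(u_t(x-z)-u_t(x)\big)_+=s_q^+(u_t,x).
\]
By convexity and integration by parts,
\[
s_q^+(u,x)\le\int_0^\infty Ke^{-Kt}\,\frac{d}{dt}u_t(x)\,dt=K\big(u(x)-\one_A(x)\big).\qedhere
\]
\end{proof}

By \eqref{eq:split}, it remains to bound $-L_q$ from above. Define the cone
\[
\mathcal H=\{\phi\ge0:\ (L_q+K)\phi\ge0\}.
\]
It is closed under sums, translations and limits. It is also closed under maxima, because at a point where $\phi_1\ge\phi_2$ we have $L_q\max(\phi_1,\phi_2)\ge L_q\phi_1$. So every non-negative function has a largest minorant in $\mathcal H$.

\begin{lemma}\label{lem:obstacle}
Let $K>0$.
\begin{enumerate}
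\item[(i)] If $u\ge0$ satisfies $s_q^+(u,\cdot)\le Ku$, then its largest minorant $g$ in $\mathcal H$ satisfies $s_q(g,\cdot)\le3Kg$.
\item[(ii)] For every set $A$, the largest minorant $\phi$ of $\one_A$ in $\mathcal H$ satisfies $\E[\one_A-\phi]\le\per(A)/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $T\subseteq\Omega$ let
\[
M_T\psi(x)=\frac{\sum_{z\in T}w(z)\psi(x+z)}{K+\sum_{z\in T}w(z)}.
\]
The inequality $s_q^+(\psi,\cdot)\le K\psi$ holds if and only if $M_T\psi\le\psi$ for every $T$. Now $M_Tg\in\mathcal H$ and $M_Tg\le M_Tu\le u$, so $M_Tg\le g$ by maximality. Thus $s_q^+(g,\cdot)\le Kg$. Since $-L_qg\le Kg$, the claim follows from \eqref{eq:split}.

(ii) Let $v=\one_A-\phi$ and $U=\{v>0\}\subseteq A$. Maximality has two consequences.

First, $(L_q+K)\phi=0$ on $U$. Otherwise we could slightly increase $\phi$ at a point of $U$ where the inequality is strict, and this does not decrease $L_q\phi$ at other points.

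Second, $\langle\psi,(L_q+K)\psi\rangle\le0$ for every $\psi$ supported on $U$. Otherwise the $U\times U$ submatrix of $L_q+K$ has a positive top eigenvalue. This submatrix is symmetric with non-negative off-diagonal entries, so the eigenvalue has a non-negative eigenvector $\psi$. Extended by zero, $\psi$ lies in $\mathcal H$, and adding a small multiple of it to $\phi$ contradicts maximality.

On $A$ we have $L_q\one_A=-s_q^-(\one_A,\cdot)$. Since $0\le v\le1$, the two facts give
\[
0\ge\langle v,(L_q+K)v\rangle=\langle v,(L_q+K)\one_A\rangle\ge K\,\E[v]-\per(A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:kernel}]
For part (b) set $\lambda=a/6$ and $K=2\lambda$. In both parts, let $F=f^{-1}(1)$ and let $A$ minimize $\per-\lambda\mu$ over the subsets of $F$. Then $A$ is $\lambda$-minimal, and comparison with $F$ gives
\begin{equation}\label{eq:trim}
\per(A)+\lambda\mu(F\setminus A)\le\per(F)=V_q(f)/2 .
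\end{equation}
Let $u$ be given by Lemma~\ref{lem:up}. Since $K-\lambda\ge\lambda$, we have $\|u-f\|_1\le V_q(f)/(2\lambda)$.

(a) Let $g=\int_0^\infty Ke^{-Kt}e^{tL_q}u\,dt$, so that $L_qg=K(g-u)$. The function $g$ is an average of translates of $u$. Hence $0\le g\le1$, $s_q^+(g,\cdot)\le K$ and $V_q(g)\le V_q(u)\le KV_q(f)/(K-\lambda)$. Since $-L_qg\le K$, equation \eqref{eq:split} gives $s_q(g,\cdot)\le3K$. Finally,
\[
\|g-u\|_1=\|L_qg\|_1/K\le V_q(g)/K\le V_q(f)/\lambda .
\]

(b) Let $g$ and $\phi$ be the largest minorants in $\mathcal H$ of $u$ and of $\one_A$. By Lemma~\ref{lem:obstacle}(i), $s_q(g,\cdot)\le3Kg=ag$. Both $g$ and $\one_A$ lie between $\phi$ and $u$, so
\[
\|g-\one_A\|_1\le\E[u-\phi]\le\frac{\per(A)}{\lambda}+\frac{\per(A)}{2\lambda}.
\]
By \eqref{eq:trim}, $\|g-f\|_1\le 3V_q(f)/(4\lambda)=9V_q(f)/(2a)$.
\end{proof}

\paragraph{Application to random restrictions.}
Theorem~\ref{th:restr} follows by applying Lemma~\ref{lem:dilation} to a set and to its complement.

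\begin{proof}[Proof of Theorem~\ref{th:restr}]
Here $\Omega=\mathbb Z_2^n$ and $w(e_i)=1/2$. Put $\lambda=I/(2\eps)$ and $F=f^{-1}(1)$. Let $A$ minimize $\per(B)+\lambda\mu(B\triangle F)$ over all sets $B$, and let $h=\one_A$. Comparison with $B=F$ gives $\mu(A\triangle F)\le\eps$ and $\per(A)\le I/2$. By the triangle inequality, $\per(A)\le\per(B)+\lambda\mu(A\triangle B)$ for every $B$. So both $A$ and $A^c$ are $\lambda$-minimal.

The dilation of a set $B$ at time $t$ is $B+\operatorname{span}\{e_i:i\in J\}$, where $J$ contains each index independently with probability $1-e^{-t/2}$. Take $t=-2\ln(1-p)\le3p$, so that $\lambda t\le3/2$. The function $h$ is non-constant on the subcube through $x$ with free set $J$ exactly when $x\in A_t\setminus A$ or $x\in(A^c)_t\setminus A^c$. By Lemma~\ref{lem:dilation}, this has probability at most $I(e^{\lambda t}-1)/\lambda\le7pI$.
\end{proof}

\subsection{From noise sensitivity to total influence}

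We now return to a general product space. For $b>0$, define the Huber function and its energy by
\[
\Psi_b(u)=\begin{cases}u^2/(2b),&|u|\le b,\\ |u|-b/2,&|u|>b,\end{cases}
\qquad\qquad
\mathcal E_b(G)=\sum_{i=1}^n\E\big[\Psi_b\big(G(x)-G(x^{(i)})\big)\big].
\]
This energy charges large differences linearly and small differences quadratically. We first show that noise sensitivity controls it, provided that the effect of noise is small at every point.

\begin{lemma}\label{lem:energy}
Let $t,b>0$ and $\eta\in(0,1)$. Suppose that $s_{R_t}(g,x)\le\eta^2b$ for all $x$. Then $G=R_tg$ satisfies
\[
\mathcal E_b(G)\le\frac{V_{R_t}(g)}{(1-\eta)^2\,t}.
\]
\end{lemma}

\begin{proof}
Write $\Psi=\Psi_b$ and $\theta=\eta b$. For $|u|\le\theta$ and $r\ge0$ we have
\[
\Psi'(u+r)-\Psi'(u)=\min(r,b-u)/b\ge(1-\eta)\Psi'(r).
\]
Integrating, and using that $\Psi$ is even, we get
\begin{equation}\label{eq:bregman}
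\Psi(u+r)-\Psi(u)\ge\Psi'(u)\,r+(1-\eta)\Psi(r)\qquad(|u|\le\theta,\ r\in\R).
\end{equation}
Define
\[
e(x)=(1-\eta)\sum_i\E'\big[\Psi\big(G(x^{(i)})-G(x)\big)\big],\qquad F=tR_te,\qquad M=\max F .
\]
Fix $c\in\R$ and let $\psi=\Psi(G-c)$ and $Q=R_t|g-c|$. Then $0\le\psi\le|G-c|\le Q$. We claim that
\[
Y=\psi+F-(1+M/\theta)Q
\]
is nowhere positive.

At a point where $|G-c|>\theta$ we have $Q>\theta$. So $F\le MQ/\theta$ there, and $Y\le0$.

At a point where $|G-c|\le\theta$, inequality \eqref{eq:bregman} gives $L\psi\ge\Psi'(G-c)LG+e$. Using $tLG=G-g$ and the convexity of $\Psi$,
\[
(\Id-tL)\psi\le\Psi(G-c)+\Psi'(G-c)(g-G)-te\le\Psi(g-c)-te\le|g-c|-te .
\]
Since $(\Id-tL)F=te$ and $(\Id-tL)Q=|g-c|$, we get $Y\le tLY$ at such a point. At a maximum of $Y$ we have $LY\le0$. So in both cases the maximum of $Y$ is at most $0$, which proves the claim.

Now fix $x$ and take $c=g(x)$. Then $Q(x)=s_{R_t}(g,x)$, and the claim gives
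\begin{equation}\label{eq:F}
F(x)\le(1+M/\theta)\,s_{R_t}(g,x).
\end{equation}
Since $s_{R_t}(g,x)\le\eta\theta$, maximizing over $x$ gives $M/\theta\le\eta(1+M/\theta)$. Equivalently, $1+M/\theta\le1/(1-\eta)$. Averaging \eqref{eq:F} over $x$ completes the proof, because $\E[F]=t\,\E[e]=t(1-\eta)\mathcal E_b(G)$.
\end{proof}

The next lemma removes the quadratic part of the energy.

\begin{lemma}[Nonlinear Poincar\'e inequality]\label{lem:poincare}
For every $G:\Omega\to\R$ and $b>0$ there is $H:\Omega\to\R$ with
\[
\Inf(H)+\frac1{2b}\|G-H\|_2^2\le\mathcal E_b(G).
\]
\end{lemma}

\begin{proof}
A \emph{flow} is an antisymmetric function $\varphi(x,y)\in[-1,1]$ on the pairs of points that differ in at most one coordinate. Put
\[
d_i(x)=\E'[\varphi(x,x^{(i)})],\qquad d_\varphi=\sum_id_i,\qquad\|\varphi\|^2=\sum_i\E[\varphi(x,x^{(i)})^2].
\]
By antisymmetry, every function $H$ satisfies
\begin{equation}\label{eq:parts}
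2\langle H,d_\varphi\rangle=\sum_i\E\big[\varphi(x,x^{(i)})\,(H(x)-H(x^{(i)}))\big].
\end{equation}
Hence $\Inf(H)=\max_\varphi2\langle H,d_\varphi\rangle$. The flows form a compact convex set, so the minimax theorem gives
\begin{equation}\label{eq:dual}
\min_H\Big(\Inf(H)+\frac1{2b}\|G-H\|_2^2\Big)=\max_\varphi\Big(2\langle G,d_\varphi\rangle-2b\|d_\varphi\|_2^2\Big).
\end{equation}
We have $uv\le\Psi_b(u)+bv^2/2$ for $|v|\le1$. With \eqref{eq:parts}, this gives $2\langle G,d_\varphi\rangle\le\mathcal E_b(G)+\frac b2\|\varphi\|^2$. The expression maximized in \eqref{eq:dual} depends only on $d_\varphi$. It is therefore enough to prove
\begin{equation}\label{eq:bochner}
\|\varphi\|^2\le4\|d_\varphi\|_2^2
\end{equation}
when $\varphi$ has the least norm among all flows with the same $d_\varphi$.

Such a flow solves a convex quadratic program with affine constraints, so Lagrange multipliers exist. That is, for some $\psi:\Omega\to\R$ it minimizes $\frac12\|\varphi\|^2-2\langle\psi,d_\varphi\rangle$ over all flows. By \eqref{eq:parts}, this means that
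\[
\varphi(x,y)=\clip(\psi(x)-\psi(y)),\qquad\text{where }\clip(u)=\max(-1,\min(1,u)).
\]
We estimate the terms of $\|d_\varphi\|_2^2=\sum_{i,j}\E[d_id_j]$.

\emph{Off-diagonal terms.} Let $i\ne j$ and draw one fresh sample for each of these two coordinates. Let $\psi_{00},\psi_{10},\psi_{01},\psi_{11}$ be the values of $\psi$ after replacing neither coordinate of $x$, only $i$, only $j$, or both. Then $\E[d_id_j]=\E[\clip(\psi_{00}-\psi_{10})\clip(\psi_{00}-\psi_{01})]$. Exchanging an original coordinate with its fresh copy preserves the distribution. Summing over the four possible exchanges gives
\[
4\,\E[d_id_j]=\E\Big[\big(\clip(\psi_{00}-\psi_{10})-\clip(\psi_{01}-\psi_{11})\big)\big(\clip(\psi_{00}-\psi_{01})-\clip(\psi_{10}-\psi_{11})\big)\Big].
\]
Since $\clip$ is non-decreasing, each factor is zero or has the sign of $\psi_{00}-\psi_{10}-\psi_{01}+\psi_{11}$. So $\E[d_id_j]\ge0$.

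\emph{Diagonal terms.} Draw the coordinates other than $i$ once, and draw coordinate $i$ three times. Let $\psi_1\ge\psi_2\ge\psi_3$ be the resulting values of $\psi$. Put $\alpha=\clip(\psi_1-\psi_2)$, $\beta=\clip(\psi_2-\psi_3)$ and $\gamma=\clip(\psi_1-\psi_3)$. By symmetry among the three draws,
\[
3\,\E[d_i^2]=\E[\alpha\gamma-\alpha\beta+\beta\gamma],\qquad 3\,\E[\varphi(x,x^{(i)})^2]=\E[\alpha^2+\beta^2+\gamma^2].
\]
We have $0\le\alpha,\beta\le\gamma\le\alpha+\beta$. So $\gamma-\alpha$ and $\gamma-\beta$ are non-negative with sum at most $\gamma$, and
\[
\alpha\gamma-\alpha\beta+\beta\gamma=\gamma^2-(\gamma-\alpha)(\gamma-\beta)\ge\tfrac34\gamma^2\ge\tfrac14(\alpha^2+\beta^2+\gamma^2).
\]
Thus $\E[d_i^2]\ge\frac14\E[\varphi(x,x^{(i)})^2]$, and \eqref{eq:bochner} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
It suffices to treat Boolean $f$. For general $f$, take the approximation $h_\theta$ of $\one[f>\theta]$, put $h=\min f+\int_{\min f}^{\max f}h_\theta\,d\theta$, and use \eqref{eq:coarea}. After rescaling $\eta$, it also suffices to assume $\eta\le1/10$ and obtain the factor $1+10\eta$.

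Write $N=\NS_\delta(f)$ and set
\[
t=-\ln(1-\delta)\in[\delta,1],\qquad b=\sqrt t/\eta,\qquad K=\eta^2b/3,\qquad\lambda=\eta K .
\]
By \eqref{eq:jensen}, $V_{R_t}(f)\le N$. Theorem~\ref{th:kernel}(a), applied to the kernel $R_t$, gives a function $g$ with
\[
\max_xs_{R_t}(g,x)\le\eta^2b,\qquad V_{R_t}(g)\le\frac N{1-\eta},\qquad\|f-g\|_1\le\frac{9N}{2\eta^2\sqrt t}.
\]
Let $G=R_tg$. Then $\|G-g\|_1\le V_{R_t}(g)\le2N$, so $\|f-G\|_1\le5N/(\eta^2\sqrt t)$. Lemmas~\ref{lem:energy} and \ref{lem:poincare} give a function $H$ with
\[
\Inf(H)\le\frac N{(1-\eta)^3\,t},\qquad\|G-H\|_2^2\le\frac{2bN}{(1-\eta)^3\,t}\le\frac{4N}{\eta\sqrt t}.
\]
By \eqref{eq:coarea}, there is $\theta\in[\eta,1-\eta]$ for which $h=\one[H>\theta]$ satisfies
\[
\Inf(h)\le\frac{\Inf(H)}{1-2\eta}\le\frac{N}{(1-5\eta)\,t}\le(1+10\eta)\frac N\delta .
\]
If $h(x)\ne f(x)$, then $|H(x)-f(x)|\ge\eta$. In that case one of $|f(x)-G(x)|$ and $|G(x)-H(x)|$ is at least $\eta/2$. Therefore
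\[
\Pr[f\ne h]\le\frac2\eta\|f-G\|_1+\frac4{\eta^2}\|G-H\|_2^2\le\frac{26N}{\eta^3\sqrt\delta}.\qedhere
\]
\end{proof}

\subsection{Two forms of Bourgain's theorem}

\begin{corollary}\label{cor:junta}
Let $f$ be Boolean on the uniform hypercube and let $\delta\le1/2$. If $\NS_\delta(f)\le\eps\sqrt\delta$, then $f$ is $O(\eps)$-close to a function of $2^{O(1/\sqrt\delta)}$ variables.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:two}, $f$ is $O(\eps)$-close to a Boolean $h$ with $\Inf(h)\le2\eps/\sqrt\delta$. By Friedgut's theorem \cite{Fri}, $h$ is $\eps$-close to a function of $2^{O(\Inf(h)/\eps)}$ variables.
\end{proof}

Next we assume only a bound on the Fourier tail. For the conclusion to be non-trivial, the tail must be smaller by a factor $k^{o(1)}$ than in \cite{KKO,FM}. In return we get a linear bound on the influence, on every product space.

\begin{corollary}\label{cor:tail}
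Let $f:\Omega\to\zo$, $k\ge2$ and $\beta=1/k+\sum_{|S|>k}\|f_S\|_2^2$. There is a Boolean $h$ with
\[
\Inf(h)=O(k)\qquad\text{and}\qquad\Pr[f\ne h]\le\beta\sqrt k\cdot2^{O(\sqrt{\log k})}.
\]
\end{corollary}

\begin{proof}
Let $\Gamma(u)(x)=\sum_i\E'[(u(x)-u(x^{(i)}))^2]$. We have $\Gamma(P_\tau u)\le P_\tau\Gamma(u)$. On $\mathbb Z_m^n$ this holds because $P_\tau$ averages translates, and the general case follows by lifting and continuity. The identity $P_r(u^2)-(P_ru)^2=\int_0^rP_\tau\Gamma(P_{r-\tau}u)\,d\tau$ then gives the standard bounds
\begin{equation}\label{eq:var}
r\,\Gamma(P_ru)\le P_r(u^2)-(P_ru)^2\le r\max\Gamma(u).
\end{equation}

Put $\ell=\lceil\sqrt{\log_2k}\,\rceil$, $t=k^{-1-1/(2\ell)}$ and $\Lambda=2^\ell/\sqrt t=\sqrt k\cdot2^{O(\sqrt{\log k})}$. We may assume that $\beta\Lambda\le1$ and $\sqrt\beta\,\ell/t\le k$, since otherwise the claimed error is at least $1$.

Let $v=f-(\Id-P_t)^\ell f$. Then $\|f-v\|_2^2\le(tk)^{2\ell}+\sum_{|S|>k}\|f_S\|_2^2=\beta$. The function $v$ is a combination of $P_tf,\dots,P_{\ell t}f$ whose coefficients have total absolute value less than $2^\ell$. So $\Gamma(v)\le\Lambda^2$ by \eqref{eq:var}. Moreover $v_S=\omega_Sf_S$ with $0\le\omega_S\le\min(1,\ell e^{-t|S|})$, so $|S|\omega_S\le\ell/t$. Hence
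\[
\|Lv\|_2\le\ell/t,\qquad\sum_S|S|\,\|v_S\|_2^2\le k+\beta\ell/t\le2k .
\]

Let $G=\max(0,\min(1,3v-1))$ and $B=\{|f-v|>1/3\}$. Then $\mu(B)\le9\beta$ and $G=f$ outside $B$. For all $x,y$,
\[
|G(x)-G(y)|\le9(v(x)-v(y))^2+3|v(x)-v(y)|\,(\one_B(x)+\one_B(y)).
\]
Take $r=(\beta\Lambda/k)^2\le1/4$, and obtain $y$ from $x$ by noise of rate $\delta=1-e^{-r}$. Then $\E[(v(x)-v(y))^2]\le4rk$. By \eqref{eq:var}, $\E'|v(x)-v(y)|\le\Lambda\sqrt r+|P_rv(x)-v(x)|$. So
\[
\E\big[|v(x)-v(y)|\,\one_B(x)\big]\le9\beta\Lambda\sqrt r+3\sqrt\beta\,r\|Lv\|_2\le12rk .
\]
Thus $\NS_\delta(G)=O(\delta k)$. Theorem~\ref{th:two} gives $H$ with $\Inf(H)=O(k)$ and $\|G-H\|_1=O(k\sqrt r)=O(\beta\Lambda)$. Since $\|f-G\|_1\le9\beta$, rounding $H$ at a threshold in $[1/3,2/3]$ chosen by \eqref{eq:coarea} gives the required $h$.
\end{proof}

\section{Algorithmic applications}

A testing algorithm knows $\mu$ and may query $f$ at any point. Ours only estimates the noise sensitivity at a single noise rate.

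\begin{proof}[Proof of Theorem~\ref{th:test}]
Let $\delta=(c\,\eps\eta^3/I)^2$ for a small constant $c$. Draw $\lceil 200/(\eta^2\delta I)\rceil$ independent pairs $(x,y)$ as in the definition of $\NS_\delta$. Accept if the average of $|f(x)-f(y)|$ is at most $(1+\eta/4)\delta I$. This takes $O(I/(\eps^2\eta^8))$ queries.

Each term has mean $N=\NS_\delta(f)$ and variance at most $N$. If $\Inf(f)\le I$, then $N\le\delta I$, and rejection requires a deviation of $\eta\delta I/4$ from the mean. If $N\ge(1+\eta/2)\delta I$, then acceptance requires a deviation of $\eta N/6$. By Chebyshev's inequality, each of these has probability less than $1/3$.

In the remaining case $N<(1+\eta/2)\delta I$. Theorem~\ref{th:two} with parameter $\eta/4$ then gives $h$ with $\Inf(h)\le(1+\eta)I$ and $\|f-h\|_1=O(\eta^{-3}I\sqrt\delta)\le\eps$. So the algorithm is not required to reject.
\end{proof}

\begin{corollary}\label{cor:exact}
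Let $\eps\in(0,1)$, $j=\lceil\log_2(2/\eps)\rceil$ and $I\ge3j$. For Boolean functions on the uniform hypercube, the property $\Inf(f)\le I$ has a non-adaptive $\eps$-tester that makes $I\cdot\mathrm{poly}(1/\eps)$ queries.
\end{corollary}

\begin{proof}
We may assume $n\ge j$, since otherwise every function has the property. Run the test with distance $\eps/2$ and $\eta=2^{-j-1}$. It suffices to show that a Boolean $h$ with $\Inf(h)\le(1+\eta)I$ is $2^{-j}$-close to the property.

The first $j$ coordinates contribute at most $j/2$ to $\Inf(h)$, and they split the cube into $2^j$ subcubes. Set $h$ to zero on the subcube that carries the most influence in the other directions. This removes at least $2^{-j}(\Inf(h)-j/2)$ in those directions and adds at most $j2^{-j}$ in the first $j$. The new total influence is at most
\[
(1-2^{-j})(1+\eta)I+\tfrac32\,j\,2^{-j}\le I.\qedhere
\]
\end{proof}

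Blais and Bommireddi \cite{BB} test self-boundedness with a number of queries that is doubly exponential in $1/\eps$. If a gap in the parameter $a$ is allowed, polynomially many queries suffice.

\begin{corollary}
For $a\ge1$, $O(a/\eps^2)$ non-adaptive queries distinguish $a$-self-bounding functions $f:\zo^n\to[0,1]$ from those at $\ell_1$ distance more than $\eps$ from every $(40a/\eps)$-self-bounding function.
\end{corollary}

\begin{proof}
Use Theorem~\ref{th:test} with $I=a$, $\eta=1/2$ and distance $\eps/2$. By Theorem~\ref{th:one}, a $[0,1]$-valued function of total influence at most $2a$ is $\eps/2$-close to a strongly $(20a/\eps)$-self-bounding function.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section the distribution is uniform on the hypercube. Let $Q$ be the subcube on which the first $j$ coordinates equal $1$. We first show that Theorem~\ref{th:one} is tight, even if only the decreases of $g$ are constrained.

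\begin{theorem}
For every $a\ge1$ and every integer $0\le j\le2a$, there is a Boolean $f$ such that every $a$-self-bounding $g$ satisfies
\[
\|f-g\|_1\ge2^{-j-2}\ge\Inf(f)/(12a).
\]
\end{theorem}

\begin{proof}
Let $k=\lceil2a\rceil$. Let $f$ vanish outside $Q$, and on $Q$ let it be the parity of $k$ further coordinates. Then $\Inf(f)=2^{-j}(k+j)/2\le3a2^{-j}$.

Let $\alpha$ and $\beta$ be the averages of $g$ on $f^{-1}(1)$ and on $Q\cap f^{-1}(0)$. Average the self-bounding inequality over $f^{-1}(1)$, keeping only the $k$ parity directions. This gives $k(\alpha-\beta)\le a\alpha$, so $\beta\ge\alpha/2$. Therefore $\|f-g\|_1\ge2^{-j-1}(|1-\alpha|+\beta)\ge2^{-j-2}$.
\end{proof}

Next we show that the error in Theorem~\ref{th:two} is necessary for any dimension-free bound on the influence.

\begin{theorem}
Let $j\ge1$ and $\delta\le1/j^2$. For every odd $m$ there is a Boolean $f$ with $\NS_\delta(f)=O(2^{-j}\sqrt\delta)$ such that every $h$ with $\|f-h\|_1\le2^{-j}/10$ has $\Inf(h)=\Omega(2^{-j}\sqrt m)$.
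\end{theorem}

\begin{proof}
Let $f$ vanish outside $Q$, and on $Q$ let it be the majority of the $m$ remaining coordinates $y_1,\dots,y_m$. Majority has noise sensitivity $O(\sqrt\delta)$ \cite[Ch.~5]{OD}, so $\NS_\delta(f)\le2^{-j}(\delta j+O(\sqrt\delta))$.

Truncating $h$ to $[0,1]$ increases neither its influence nor its distance from $f$. After truncation, its restriction $h_Q$ to $Q$ satisfies $\|h_Q-\mathrm{Maj}\|_2^2\le1/10$. Let $X=\sum_i(2y_i-1)$. By the Cauchy--Schwarz and Khintchine inequalities,
\[
2^j\,\Inf(h)\ge\Inf(h_Q)\ge\E[h_QX]\ge\tfrac12\E|X|-\sqrt{m/10}\ge\Big(\frac1{\sqrt8}-\frac1{\sqrt{10}}\Big)\sqrt m.\qedhere
\]
\end{proof}

\begin{remark}
Real values are necessary in Theorem~\ref{th:one}, even for the weaker conclusion $\max_xs(g,x)\le a$. By Huang's theorem \cite{Hua}, a Boolean $g$ with this property has a decision tree of depth $D=\mathrm{poly}(a)$. By \cite{OSSS}, the covariance of $g$ with a Boolean $f$ is at most $O(D)$ times the largest influence of a variable on $f$. The tribes function has total influence $O(\log n)$ and individual influences $O(\log n/n)$. So a Boolean approximation to it with small constant error needs $a=n^{\Omega(1)}$.
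\end{remark}

\begin{remark}
For fixed $\eps$, the exponent in Corollary~\ref{cor:junta} is optimal. The address function with $k$ address bits has total influence at most $k$, so it satisfies the hypothesis for $k=\lfloor\eps/\sqrt\delta\rfloor$. Approximating it with error below $1/4$ requires at least $2^{k-1}$ variables.

In Theorem~\ref{th:restr} one cannot take $h=f$. The indicator of the Hamming code has total influence below $1$, but for fixed $p>0$ it remains non-constant with probability $1-o(1)$.
\end{remark}

\end{document}
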